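# Tractable Multi-Response Regression with Adversarial Corruption: The Optimal Error with Subquadratic Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-response regression is the problem of estimating a matrix $W\in\mathbb R^{q\times p}$ from samples $y_i=Wx_i+\xi_i$, $i\in[n]$. It underlies multi-task learning, reduced-rank regression and system identification. With clean data, $n\asymp d=\max(p,q)$ samples suffice to estimate $W$ in operator norm. When a constant fraction $\epsilon$ of the samples is adversarially corrupted, known polynomial-time algorithms with dimension-free error need about $pq$ samples or more. In this paper, we determine what can be done with fewer.

Suppose that $p\asymp q$, that the data are Gaussian, and that the covariances of $x$ and $\xi$ are known up to relative errors $a$ and $b$. Let $\kappa=1/(1-a)$. We give a polynomial-time algorithm whose error, in units of the noise level and up to a logarithm, is
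$$\sqrt{\big(a+\epsilon+\sqrt{d/n}\big)\big(b+\kappa\epsilon+\sqrt{d/n}\big)}.$$
We prove a matching low-degree lower bound for near-linear $n$ and all the way up to $n\approx\epsilon^2d^2$. We also obtain matching bounds for heavy-tailed data and for reduced-rank regression. Finally, we show that once $\kappa\epsilon$ exceeds a constant, nontrivial estimation is low-degree hard below $\epsilon^2p^2$ samples, even with one response. This answers a question of Adil, Błasiok, Chen and Sridharan (2026).

## 1 Introduction

**Multi-response regression.** We observe covariates $x_i\in\mathbb R^p$ and responses
$$y_i=Wx_i+\xi_i\in\mathbb R^q,\qquad i=1,\dots,n. \tag{1}$$
Write $\Sigma=\mathbb E[xx^\top]$, $N=\mathbb E[\xi\xi^\top]$, $d=\max(p,q)$ and $d_0=\min(p,q)$. The goal is to output $\widehat W$ with small
$$\operatorname{err}(\widehat W):=\|(\widehat W-W)\Sigma^{1/2}\|_{\rm op}.$$
The square of this quantity is the largest excess prediction risk over all unit linear combinations of the responses. On clean Gaussian data with $N\preceq\sigma^2I$, least squares has error $O(\sigma\sqrt{d/n})$.

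**History of robust regression.** For one response, polynomial-time algorithms that tolerate corrupted covariates and labels appeared in [KKM18, DKS19, DKK+19, PSBR20]. Faster ones followed in [CAT+20, JLST21, ABCS26]. With near-linear sample size, the achievable error is $\tilde O(\sigma\epsilon)$ if $\Sigma$ is known [DKS19]. It is $O(\sigma\sqrt{\kappa\epsilon})$ if $\Sigma$ is unknown with condition number $\kappa\lesssim1/\epsilon$ [ABCS26]. Knowledge of the noise plays no role in these rates, since a single variance is easy to estimate.

**Error model.** We study the following models.

**Model 1.1 (Strong adversarial corruption).** After $n$ i.i.d. samples are drawn, an adversary who sees all of them replaces up to $\epsilon n$ pairs $(x_i,y_i)$ by arbitrary pairs. The learner knows $\epsilon$.

**Model 1.2 (Gaussian regression).** In (1), $x\sim\mathcal N(0,\Sigma)$ and $\xi\sim\mathcal N(0,N)$ are independent, and $W$ is arbitrary. For some $a\in[0,1)$, $b\in[0,1]$ and $\sigma>0$,
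$$(1-a)I\preceq\Sigma\preceq I,\qquad(1-b)\sigma^2I\preceq N\preceq\sigma^2I. \tag{2}$$
We put $\kappa=1/(1-a)$. The sample is corrupted as in Model 1.1.

**Model 1.3 (Heavy-tailed regression).** We keep (1), (2) and the corruption, and drop Gaussianity and independence. We assume that $\mathbb E[x\xi^\top]=0$, and that $z=(x,y)$ satisfies $\mathbb E\langle h,z\rangle^4\le K^4(\mathbb E\langle h,z\rangle^2)^2$ for all $h$.

**Meaning of the parameters.** A learner who holds guesses for $\Sigma$ and $N$ can change coordinates so that both guesses become the identity. Thus $a$ and $b$ are the relative errors of these guesses. We call a covariance *known* if its parameter is $0$, and *unknown* if its parameter is a constant such as $1/2$.

**Prior work on multi-response regression with adversarial corruption.** Gao [Gao20] obtained minimax rates under Huber contamination, including the Frobenius rate $\sigma(\sqrt{rd/n}+\epsilon)$ when $W$ has rank $r$. His estimators maximize a regression depth and are not known to be computable in polynomial time.

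To our knowledge, every available efficient method pays a polynomial factor in the dimension:

- Fitting each response separately loses a factor $\sqrt q$ in the error guarantee.
- Robust gradient methods [PSBR20, DKK+19] estimate a mean in $\mathbb R^{pq}$, and their guarantees need $n\gtrsim pq$.
- Estimating the covariance of $(x,y)$ takes $\tilde O(d^2/\epsilon^2)$ samples [DKK+17], or about $\epsilon^2d^2+d$ samples for constant accuracy [DHPT25].
- Kanakeri and Mitra [KM25], who meet (1) in system identification, tolerate $\epsilon=O(1/d^2)$. They attribute part of their dimension loss to the lack of robust aggregation in the spectral norm.

**Our results.** We give the first polynomial-time algorithm for this problem that has dimension-free error and near-linear sample complexity. We show that its error is optimal up to logarithms in the low-degree framework. For $p\asymp q$, bounded $\kappa$ and $d\lesssim n\ll\epsilon^2d^2$, the rates are as follows, where $\delta_0=\epsilon+\sqrt{d/n}$.

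| | $N$ known | $N$ unknown |
|---|---|---|
| $\Sigma$ known | $\sigma\delta_0$ | $\sigma\sqrt{\delta_0}$ |
| $\Sigma$ unknown | $\sigma\sqrt{\delta_0}$ | $\sigma$ |

Without computational constraints, the error $\tilde O(\sigma\delta_0)$ is achievable in all four cells (Remark 4.4).

Note that corruption also changes the dependence on $n$. If one covariance is unknown, the efficient rate is $(d/n)^{1/4}$ even when $\epsilon$ is far smaller than $\sqrt{d/n}$.

Our lower bounds are theorems about low-degree polynomial tests. As usual, they are evidence for hardness against all polynomial-time algorithms, and not a proof of it.

## 2 Techniques

**Filtering and robust PCA.** A filter looks for a direction in which a few points carry too much of the second moment, and lowers their weights [DKK+16]. Applied to the top eigenvector, it certifies the *largest* eigenvalue of a covariance matrix from $\tilde O(d)$ samples [JLT20, KSKO20]. It does not find directions of *small* variance, since outliers can fill those in. This is why robust covariance estimation in operator norm appears to need $d^2$ samples [DKS17].

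**Prior techniques for robust regression.** The algorithms of [DKK+19, JLST21] alternate between fitting the model and filtering the gradients $(y_i-Bx_i)x_i^\top$. With many responses, the gradients are $q\times p$ matrices. Their empirical covariance does not concentrate until $n\gtrsim pq$.

### 2.1 Our technical contribution

**A product of two errors.** We never filter gradients. The outliers contribute a positive semidefinite block matrix to the second moment of (covariate, residual). The bias of least squares comes from its off-diagonal block, whose norm is at most the geometric mean of the norms of the diagonal blocks.

Each diagonal block is at most a top eigenvalue minus the contribution of the inliers. The top eigenvalue can be certified by filtering, and (2) bounds the contribution of the inliers from below. The two blocks therefore have size about $a$ and $b$, and the error is about $\sqrt{ab}$. Define
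$$\mathcal R:=\sigma\sqrt{\big(a+\epsilon+\sqrt{d/n}\big)\big(b+\kappa\epsilon+\sqrt{d/n}\big)}. \tag{3}$$

**Theorem 2.1 (Informal).** *Consider Model 1.2 with $\kappa\epsilon\log(1/\epsilon)\le c$ and $n\ge Cd\min\{\kappa^2,1/\epsilon\}$. Algorithm 1 runs in polynomial time and has error $O(\mathcal R\log(1/\epsilon))$. It does not need to know $a$, $b$ or $\sigma$. If $p\asymp q$ and $n\le\epsilon^2d^2/\operatorname{polylog}d$, then error $\mathcal R/\operatorname{polylog}d$ is low-degree hard.*

The lower bound plants an outlier block for which the geometric mean inequality is essentially tight. It hides one direction among the covariates and another among the responses.

**When neither covariance is known.** It is enough to learn the smaller of the two covariances. This determines the sample complexity for general $p$ and $q$.

**Theorem 2.2 (Informal).** *Let $a=b=3/4$ and let $\epsilon$ be a small constant. Error $\tilde O(\sigma\sqrt\epsilon)$ is achievable in polynomial time from $\tilde O(d+d_0^2)$ samples, supplied in fresh batches if $p>q$. Error $c\sigma$ is low-degree hard for $n\ll d_0^2$. Error $c\sigma\sqrt\epsilon$ is low-degree hard for $n\ll d^2$.*

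**Comparison of our work with [ABCS26].** That paper treats $q=1$, where its algorithm is faster than ours and avoids our logarithm. Its statistical query bound $\sqrt{\kappa\epsilon}$ is informative for $\epsilon\gtrsim1/\log p$. For $\kappa\epsilon\ge C$, it proves a low-degree bound of $\tilde\Omega(\min\{p\epsilon^2\kappa^2,\epsilon^2p^2\})$ samples, and asks whether an efficient algorithm matches this when $\kappa\le\sqrt p$.

Theorem 5.2 gives a negative answer in the same framework. The bound is $\tilde\Omega(\epsilon^2p^2)$ as soon as $\kappa\epsilon\ge8$. At roughly this sample size, the estimator of [DHPT25] can precondition the covariates.

**Comparison of our techniques with earlier ones.** Our filtering subroutine is the standard one [DKK+16, DHL19, JLT20]. Filtering covariates separately from residuals appears in [PJL25]. For heavy tails, we truncate by norm and bound the bias as in the truncation lemma of Das and Batra [DB26]. Stability of hypercontractive distributions at near-linear sample size is due to [JKL+24], and we prove the version that we need.

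On the lower bound side, hiding a low-variance direction goes back to [DKS17], and label-dependent contamination rates go back to [DKS19]. The Hermite calculation follows [KWB19, MW21]. The form of (3) resembles the product bias of doubly robust estimators [CCD+18], although here its cause is computational.

**Roadmap of the paper.** Section 3 contains preliminaries. Section 4 presents the algorithm and its consequences, and Section 5 presents the lower bounds. Section 6 concludes. The remaining proofs are in the appendices.

## 3 Preliminaries

**Notations used in paper.** For matrices, $\|\cdot\|$ is the operator norm. The symbols $C$ and $c$ denote large and small absolute constants, which may change between occurrences. Throughout, $\epsilon$ is below a small absolute constant and $\beta\in(0,1/2)$ is a failure probability. In the upper bounds we take $\epsilon n$ to be a positive integer.

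### 3.1 Stability

**Definition 3.1.** Let $\gamma\le\delta$. Points $z_1^\circ,\dots,z_n^\circ$ are *$(\epsilon,\delta,\gamma)$-stable* with respect to $S\succeq0$ if, for all vectors $h$ and all $T\subseteq[n]$ with $|T|\le2\epsilon n$,
$$\Big|\frac1n\sum_{i=1}^n\langle h,z_i^\circ\rangle^2-h^\top Sh\Big|\le\delta\,h^\top Sh,\qquad\frac1n\sum_{i\in T}\langle h,z_i^\circ\rangle^2\le\gamma\,h^\top Sh. \tag{4}$$

By convexity, the second inequality extends to weights in $[0,1]^n$ of total mass at most $2\epsilon n$. From now on, $S=\mathbb E[zz^\top]$ for a clean sample $z=(x,y)$.

### 3.2 Robust covariance estimation

We use the following result only for Theorem 4.6.

**Theorem 3.2 ([DKK+17]).** *Let $H\in\mathbb R^{k\times k}$ be positive definite. Given an $\epsilon$-corrupted sample from $\mathcal N(0,H)$ of size at least $(k^2/\epsilon^2)\operatorname{polylog}(k/\epsilon)$, a polynomial-time algorithm outputs $\widehat H$ such that $\|H^{-1/2}\widehat HH^{-1/2}-I\|_F=O(\epsilon\log(1/\epsilon))$ with probability at least $9/10$.*

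### 3.3 Low-degree tests

For laws $\mathbb P$ (planted) and $\mathbb Q$ (null) of the whole sample, define
$$\operatorname{Adv}_D(\mathbb P,\mathbb Q)=\sup_{\deg f\le D}\frac{|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|}{\sqrt{\operatorname{Var}_{\mathbb Q}f}}.$$
If this tends to $0$ for polylogarithmic $D\gg\log d$, the testing problem is commonly believed to be hard in polynomial time [Hop18, KWB19].

We call an error bound *low-degree hard* if the following holds. Any estimator that achieves the bound with probability $2/3$ under $4\epsilon$-corruption yields, with polynomial overhead, a test for a pair with $\operatorname{Adv}_D\to0$. The test errs with probability at most $0.4$ under each hypothesis.

## 4 Robust Multi-Response Regression

We first state the formal upper bound, and then develop the tools behind it.

**Theorem 4.1.** *Choose the parameters as follows.*

1. *In Model 1.2, let $\gamma=C\big(\epsilon\log\frac1\epsilon+\frac{d+\log(1/\beta)}n\big)$ and $\delta=\gamma+C\sqrt{\frac{d+\log(1/\beta)}n}$.*
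2. *In Model 1.3, assume $n\ge Cd\log(n/\beta)\log^2(1/\epsilon)/\epsilon$. Let $\gamma=\delta=CK^2\sqrt\epsilon$, and run the algorithm with $2\epsilon$ in place of $\epsilon$.*

*If $\delta+\kappa\gamma\le c$, then with probability at least $1-\beta$, Algorithm 1 stops after $O(\epsilon n)$ rounds and*
$$\operatorname{err}(\widehat W)\le C\sigma\sqrt{(a+\delta)(b+\delta+\kappa\gamma)}. \tag{5}$$

The upper bound in Theorem 2.1 follows by taking $\beta=e^{-d}$. Indeed, $n\ge d\min\{\kappa^2,1/\epsilon\}$ implies $\kappa d/n\le\kappa\epsilon+\sqrt{d/n}$.

### 4.1 Least squares with two spectral filters

**Subroutine Filter$(s)$.** It acts on weights $w\in[0,1]^n$, given scores $s_i\ge0$.

- Sort the indices with $w_i>0$ by decreasing score. Let $T$ be the shortest prefix with $\sum_{i\in T}w_i\ge\epsilon n$.
- If $\sum_{i\in T}w_is_i\le4\gamma\sum_{i=1}^nw_is_i$, *accept* and leave $w$ unchanged.
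- Otherwise *reject*, and set $w_i\leftarrow(1-s_i/\max_{j\in T}s_j)\,w_i$ for $i\in T$.

**Algorithm 1.** *Inputs:* the corrupted sample, $\epsilon$ and $\gamma$. Start with all $w_i=1$.

1. **Covariates.** Let $v$ be a top eigenvector of $\frac1n\sum_iw_ix_ix_i^\top$. Call Filter with $s_i=\langle v,x_i\rangle^2$. If it rejects, repeat Step 1.
2. **Least squares.** Compute $B=\arg\min_B\sum_iw_i\|y_i-Bx_i\|^2$ and the residuals $e_i=y_i-Bx_i$.
3. **Residuals.** Let $u$ be a top eigenvector of $\frac1n\sum_iw_ie_ie_i^\top$. Call Filter with $s_i=\langle u,e_i\rangle^2$. If it rejects, return to Step 1.
4. **Output** $\widehat W=B$.

Each round costs $O(nd^2)$ arithmetic operations and at most two eigenvector computations.

For the analysis, suppose that the input $z_i=(x_i,y_i)$ agrees with a stable sequence $z_i^\circ$ on a set $\mathcal G$, and that $\mathcal B=[n]\setminus\mathcal G$ has size at most $\epsilon n$. Write
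$$\mathsf{In}(f,g)=\frac1n\sum_{i\in\mathcal G}w_if_ig_i^\top,\qquad\mathsf{Out}(f,g)=\frac1n\sum_{i\in\mathcal B}w_if_ig_i^\top.$$

**Lemma 4.2 (Filtering).** *Let $\delta\le1/4$. Starting from $w=\mathbf 1$, make any sequence of calls to Filter with scores of the form $s_i=\langle h,z_i\rangle^2$, where $h$ may depend on the data and on the call. Then at most $2\epsilon n$ calls reject, and at all times*
$$(1-2\delta)S\preceq\mathsf{In}(z,z)\preceq(1+2\delta)S. \tag{6}$$
*Whenever a call accepts, $\sum_{i\in\mathcal B}w_is_i\le4\gamma\sum_iw_is_i$.*

**Theorem 4.3 (Deterministic guarantee).** *Assume (1), (2), $\mathbb E[x\xi^\top]=0$ and $\delta+\kappa\gamma\le c$. If the input differs in at most $\epsilon n$ places from an $(\epsilon,\delta,\gamma)$-stable sequence, then the output of Algorithm 1 satisfies (5).*

Both are proved in Appendix A. Theorem 4.1 follows from them and the stability bounds in Appendix B.

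**Remark 4.4 (Unbounded computation).** Search for any sequence that differs from the input in at most $\epsilon n$ places and is stable with respect to some matrix $S'$. It shares all but $2\epsilon n$ points with the clean sequence. So (4) gives $(1-C\delta)S\preceq S'\preceq(1+C\delta)S$. By the polarization bound used for (8) below, the regression matrix of $S'$ satisfies $\operatorname{err}\le C\delta(\sigma+\operatorname{err})$. Its error is thus $O(\sigma\delta)$ for all $a$ and $b$.

### 4.2 Reduced rank and unknown covariances

**Corollary 4.5 (Reduced-rank regression).** *Suppose that $\operatorname{rank}W\le r$, and let $\widehat W_r$ be a best rank-$r$ approximation of $\widehat W$. Then*
$$\|(\widehat W_r-W)\Sigma^{1/2}\|_F\le\sqrt{8r\kappa}\,\operatorname{err}(\widehat W).$$

*Proof.* The matrix $\widehat W_r-W$ has rank at most $2r$. Its norm is at most $2\|\widehat W-W\|\le2\sqrt\kappa\operatorname{err}(\widehat W)$. ∎

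Take Gao's model, in which $b=0$, with bounded $\kappa$ and $n\ge d/\epsilon^2$. The Frobenius error is then $\tilde O(\sigma\epsilon\sqrt r)$ if $\Sigma$ is known, and $\tilde O(\sigma\sqrt{r\epsilon})$ if it is not. Corollary 5.3 shows that both bounds are optimal when $n\ll\epsilon^2d_0^2/r^4$. In this range the rank-free term $\sigma\epsilon$ of the minimax rate is out of reach for efficient algorithms, according to the low-degree framework.

**Theorem 4.6 (Neither covariance known).** *In Model 1.2 with $a,b\le3/4$, a polynomial-time algorithm has error $O(\sigma\sqrt{\epsilon\log(1/\epsilon)})$ with probability at least $0.8$. It uses batches of size $\tilde O((d+d_0^2)/\epsilon^2)$. One batch suffices if $p\le q$. If $p>q$, it uses $O(\log^2(1/\epsilon))$ batches, each drawn after the earlier ones have been corrupted.*

The proof is in Appendix A.3.

## 5 Low-Degree Lower Bounds

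Both of our constructions use only *Huber contamination*: each sample is independently an outlier with probability $\epsilon$. The first accounts for the product structure of (3).

**Theorem 5.1 (Hidden directions on both sides).** *Let $a,b\le1/2$, $r\ge1$, $D\ge C$ and $d_0\le n\le\epsilon^2d_0^2/(r^4D^3)$. Put*
$$t=\epsilon+\frac{\sqrt{d_0/n}}{rD},\qquad R=\frac{(a+t)(b+t)}{1+t}.$$
*There is a prior on Huber-contaminated instances of Model 1.2, with $\sigma=1$, in which $W\Sigma^{1/2}$ has rank $r$ and all its nonzero singular values equal $\sqrt R$. The law $\mathbb P$ of $n$ samples satisfies*
$$\operatorname{Adv}_D^2\big(\mathbb P,\mathcal N(0,I_{p+q})^{\otimes n}\big)=O(1/D).$$

The second accounts for the term $\kappa\epsilon$, and shows that the restriction $\kappa\epsilon\lesssim1$ is needed.

**Theorem 5.2 (One response).** *Let $q=1$, $\kappa\ge2$, $D\ge C$ and $p\le n\le\epsilon^2p^2/D^{15}$. Let $\varrho\in(0,1)$ satisfy $\varrho^2\le\kappa\epsilon/8$. There is a prior on Huber-contaminated instances of Model 1.2, with $\|W\Sigma^{1/2}\|=\varrho$ and $\sigma^2=1-\varrho^2$, such that*
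$$\operatorname{Adv}_D^2(\mathbb P,\mathbb Q)=O(1/D).$$
*Under $\mathbb Q$ the samples are i.i.d., $x\sim\mathcal N(0,I_p)$, and $y$ is symmetric and independent of $x$.*

**Corollary 5.3 (Estimation).** *Let $D\to\infty$. The following error bounds are low-degree hard. All but the fourth concern Model 1.2.*

1. *Error $c\mathcal R/D$, if $p=q$, $\kappa\epsilon\le1$ and $d\le n\le\epsilon^2d^2/(2D^{15})$.*
2. *Error $M\sigma$ for any $1\le M\le\operatorname{poly}(p)$, if $\kappa\epsilon\ge8$ and $p\le n\le\epsilon^2p^2/(2D^{15})$.*
3. *Frobenius error $c\sigma\sqrt{r(a+\epsilon)(b+\epsilon)}$ for $W$ of rank at most $r$, if $d_0\le n\le\epsilon^2d_0^2/(r^4D^3)$.*
4. *Error $c\sigma\sqrt{(a+\sqrt\epsilon)(b+\sqrt\epsilon)}$ in Model 1.3 with $K=4$, if $d_0\le n\le\epsilon^2d_0^2/D^3$.*
5. *For $a=b=3/4$: error $c\sigma$ if $d_0\le n\le\epsilon^2d_0^2/D^3$, and error $c\sigma\sqrt\epsilon$ if $d\le n\le\epsilon^2d^2/(2D^{15})$.*

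Item 1 extends to $p\asymp q$ by adding independent coordinates. For bounded $\kappa$, item 4 matches Theorem 4.1 up to a constant factor. The proofs are in Appendix C.

## 6 Conclusion

With subquadratically many corrupted samples, the error of efficient multi-response regression is governed by the geometric mean of the uncertainties in the two covariances. Least squares with two top-eigenvector filters attains this error, and low-degree lower bounds match it up to logarithms.

Several questions remain. We have not determined the rate for $n$ between $\epsilon^2d^2$ and $d^2/\epsilon^2$, nor the Frobenius rate for large rank. We also do not know whether a single batch suffices in Theorem 4.6 when $p>q$.

## A Analysis of the Algorithm

### A.1 Proof of Lemma 4.2

We maintain the invariant
$$\sum_{i\in\mathcal G}(1-w_i)\le\sum_{i\in\mathcal B}(1-w_i).$$
Under this invariant, $\mathsf{In}(z,z)$ is obtained from $\frac1n\sum_iz_i^\circ z_i^{\circ\top}$ by removing weight at most $2\epsilon n$. So (4) and $\gamma\le\delta$ give (6).

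Consider a call with scores $s_i=\langle h,z_i\rangle^2$. The set $T$ has weight at most $\epsilon n+1\le2\epsilon n$. By (4) and (6),
$$\sum_{i\in T\cap\mathcal G}w_is_i\le n\gamma\,h^\top Sh\le2\gamma\sum_{i=1}^nw_is_i.$$
If the call rejects, it follows that $\sum_{T\cap\mathcal B}w_is_i>\sum_{T\cap\mathcal G}w_is_i$. The weight removed from $i\in T$ is proportional to $w_is_i$, so the invariant persists.

Each rejection sets a positive weight to zero, and the total weight removed is at most $2\epsilon n$. Hence at most $2\epsilon n$ calls reject.

Finally, $T$ consists of the highest scores and has at least as much weight as $\mathcal B$. Therefore $\sum_{\mathcal B}w_is_i\le\sum_Tw_is_i$, which proves the last claim. ∎

### A.2 Proof of Theorem 4.3

We begin with a helper lemma.

**Lemma A.1.** *In the setting of Lemma 4.2, let $\delta\le1/28$. Let $f_i=Lz_i$, where $(1-\alpha)I\preceq LSL^\top\preceq I$. Suppose that Filter accepts the scores $\langle v,f_i\rangle^2$, where $v$ is a top eigenvector of $\frac1n\sum_iw_if_if_i^\top$. Then $\mathsf{Out}(f,f)\preceq(\alpha+9\delta)I$.*

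*Proof.* Let $\lambda$ be the top eigenvalue. Lemma 4.2 gives $\lambda\le1+2\delta+4\gamma\lambda$, so $\lambda\le1+7\delta$. By (6),
$$\mathsf{Out}(f,f)\preceq\lambda I-\mathsf{In}(f,f)\preceq\big(1+7\delta-(1-2\delta)(1-\alpha)\big)I\preceq(\alpha+9\delta)I.\qquad∎$$

*Proof of Theorem 4.3.* The scores in Algorithm 1 correspond to $h=(v,0)$ and $h=(-B^\top u,u)$. So Lemma 4.2 applies, and the algorithm stops. By (6), the least squares solution is unique. At termination, both filters have accepted with the same weights. Lemma A.1 gives
$$\mathsf{Out}(x,x)\preceq(a+9\delta)I. \tag{7}$$

Put $F=(W-B)\Sigma^{1/2}$, so that $\operatorname{err}(B)=\|F\|$. Computed from $S$, the residual $e=\xi+(W-B)x$ has second moment $N+FF^\top$. Its cross moment with $\Sigma^{-1/2}x$ is $F$.

**Step 1: the normal equations.** By polarization, (6) implies
$$|h^\top(\mathsf{In}(z,z)-S)h'|\le2\delta\sqrt{h^\top Sh\cdot h'^\top Sh'}\quad\text{for all }h,h'.$$
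Hence, for unit vectors $u\in\mathbb R^q$ and $v\in\mathbb R^p$,
$$\big|u^\top\big(\mathsf{In}(e,x)\Sigma^{-1/2}-F\big)v\big|\le2\delta\,(\sigma+\|F^\top u\|). \tag{8}$$
The normal equations say that $\mathsf{In}(e,x)=-\mathsf{Out}(e,x)$. By Cauchy–Schwarz, (7) and $\|\Sigma^{-1}\|\le\kappa$,
$$|u^\top\mathsf{Out}(e,x)\Sigma^{-1/2}v|^2\le\kappa(a+9\delta)\,u^\top\mathsf{Out}(e,e)u.$$
Combine these bounds, maximize over $v$, and move the term $2\delta\|F^\top u\|$ to the left. For every unit vector $u$, we get
$$\|F^\top u\|^2\le C\delta^2\sigma^2+C\kappa(a+\delta)\,u^\top\mathsf{Out}(e,e)u. \tag{9}$$

**Step 2: the top residual eigenvalue.** Let $\lambda$ and $u$ be the top eigenvalue and the unit eigenvector in the last execution of Step 3 of the algorithm. Since the filter accepted, $u^\top\mathsf{Out}(e,e)u\le4\gamma\lambda$. By (6) and (9),
$$\lambda\le(1+2\delta)(\sigma^2+\|F^\top u\|^2)+4\gamma\lambda\le(1+C\delta)\sigma^2+C\kappa\gamma\lambda.$$
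As $\kappa\gamma\le c$, this gives $\lambda\le(1+C(\delta+\kappa\gamma))\sigma^2$.

**Step 3: all other directions.** By (6),
$$(1-2\delta)(N+FF^\top)+\mathsf{Out}(e,e)\preceq\mathsf{In}(e,e)+\mathsf{Out}(e,e)\preceq\lambda I.$$
Since $N\succeq(1-b)\sigma^2I$, we conclude that
$$\tfrac12FF^\top+\mathsf{Out}(e,e)\preceq C\sigma^2(b+\delta+\kappa\gamma)I. \tag{10}$$

If $\kappa\ge2$, then $a\ge1/2$, and (10) already implies (5). If $\kappa<2$, substitute the bound on $\mathsf{Out}(e,e)$ from (10) into (9). This again gives (5). ∎

### A.3 Proof of Theorem 4.6

By Appendix B.1, with probability $0.99$ the clean version of the first batch is stable with $\gamma\le\delta=C\epsilon\log(1/\epsilon)$. Assume that this holds.

**Case $p\le q$.** Apply Theorem 3.2 to the covariates, whiten them with the estimate, and rescale. The new covariates satisfy (2) with $a=O(\delta)$. Stability and $\operatorname{err}$ are invariant under invertible linear maps of $x$, even data-dependent ones. Theorem 4.3 therefore gives error $O(\sigma\sqrt\delta)$.

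**Case $p>q$.** Algorithm 1 on the first batch gives $B$ such that $\Delta=W-B$ has norm $O(\sigma)$. We then repeat the following round $O(\log(1/\epsilon))$ times.

On a fresh batch, the clean residuals $e=y-Bx$ are i.i.d. $\mathcal N(0,H)$ in $\mathbb R^q$, where $H=N+\Delta\Sigma\Delta^\top$. Apply Theorem 3.2 to $C\log(1/\epsilon)$ fresh batches. Keep an output that is within a factor $1\pm C\delta$, in the semidefinite order, of a majority of the outputs. Except with probability $\epsilon$, a rescaling $\widehat H$ of this output satisfies $(1-C\delta)\widehat H\preceq H\preceq\widehat H$.

Return to the first batch, reset the weights, and put $f_i=\widehat H^{-1/2}(y_i-Bx_i)$. Keeping $B$ fixed, run the top-eigenvector filters on $x_i$ and on $f_i$ until both accept. By Lemma A.1,
$$\mathsf{Out}(x,x)\preceq2I,\qquad\mathsf{Out}(f,f)\preceq C\delta I.$$
Cauchy–Schwarz gives $\|\mathsf{Out}(f,x)\|\le C\sqrt\delta$. By (6), $\|\mathsf{In}(f,x)-\widehat H^{-1/2}\Delta\Sigma\|\le2\delta$. Multiplying by $\widehat H^{1/2}$, we see that $G=\frac1n\sum_iw_i(y_i-Bx_i)x_i^\top$ satisfies
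$$\|G-\Delta\Sigma\|\le C\sqrt\delta\,(\sigma+\|\Delta\|).$$

Replace $B$ by $B+G$. Since $\|I-\Sigma\|\le3/4$, the new $\Delta$ has norm at most $\frac78\|\Delta\|+C\sigma\sqrt\delta$. After $O(\log(1/\epsilon))$ rounds, the error is $O(\sigma\sqrt\delta)$. A union bound over the rounds completes the proof. ∎

## B Stability of the Clean Sample

After restricting to the range of $S$ and whitening, we may assume that $S=I_k$ with $k\le2d$. In this appendix, $z_i$ denotes the clean sample.

### B.1 Gaussian data

The first inequality in (4) follows from Lemma D.1(i).

For the second, apply Lemma D.1(i) to each set of $m=2\epsilon n$ points, with $t^2=2m\log(en/m)+2\log(4/\beta)$. There are at most $(en/m)^m$ such sets. So, with probability $1-\beta/2$, every such set $T$ satisfies
$$\Big\|\frac1n\sum_{i\in T}z_iz_i^\top\Big\|\le\frac{(\sqrt m+\sqrt k+t)^2}n\le\gamma.$$
With Theorem 4.3, this proves case 1 of Theorem 4.1. ∎

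### B.2 Heavy-tailed data

Put $z_i^\circ=z_i\mathbf 1\{\|z_i\|\le\tau\}$, where $\tau^4=2K^4k^2/\epsilon$. Since $\mathbb E\|z\|^4\le K^4k^2$, each point is truncated with probability at most $\epsilon/2$. By a Chernoff bound, at most $\epsilon n$ points are truncated, with probability $1-\beta/3$. The input is then a $2\epsilon$-corruption of $(z_i^\circ)$. It remains to verify (4) for $|T|\le4\epsilon n$.

**The full sum.** By Cauchy–Schwarz, $\|I-\mathbb E z^\circ z^{\circ\top}\|\le K^2\sqrt\epsilon$ and $\|\mathbb E\|z^\circ\|^2z^\circ z^{\circ\top}\|\le K^4k$. Let $\ell=\log(6k/\beta)$. By Lemma D.1(ii), with probability $1-\beta/3$,
$$\Big\|\frac1n\sum_iz_i^\circ z_i^{\circ\top}-I\Big\|\le K^2\sqrt\epsilon+CK^2\sqrt{\frac{k\ell}n}+\frac{C\tau^2\ell}n\le CK^2\sqrt\epsilon. \tag{11}$$

**Small subsets.** The sets $\{z:|\langle h,z\rangle|>t\}$ form a class of VC dimension $O(k)$. Let $\psi=Cd\log(n/\beta)/n$. By Lemma D.1(iii), with probability $1-\beta/3$, each such set of probability $P$ has empirical frequency at least $P-\sqrt{\psi P}$.

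For unit $h$, we have $P\le\min(1,K^4/t^4)$. Integrate against $2t\,dt$ from $0$ to $L=K\epsilon^{-1/4}$. This gives
$$\frac1n\sum_i\min(\langle h,z_i\rangle^2,L^2)\ge1-\frac{K^4}{L^2}-K^2\sqrt\psi\Big(1+\tfrac12\log\tfrac1\epsilon\Big)\ge1-2K^2\sqrt\epsilon.$$
Deleting $T$ and the truncated points lowers the left side by at most $5\epsilon L^2=5K^2\sqrt\epsilon$. Hence
$$\frac1n\sum_{i\notin T}\langle h,z_i^\circ\rangle^2\ge1-7K^2\sqrt\epsilon.$$
Together with (11), this gives $\frac1n\sum_{i\in T}\langle h,z_i^\circ\rangle^2\le CK^2\sqrt\epsilon$. With Theorem 4.3, this proves case 2 of Theorem 4.1. ∎

## C Proofs of the Lower Bounds

### C.1 A general low-degree bound

Let $h_\alpha$, $\alpha\in\mathbb N^k$, be the orthonormal Hermite polynomials. For a law $\nu$ on $\mathbb R^k$, write $\hat\nu(\alpha)=\mathbb E_\nu h_\alpha$.

Fix $k$ disjoint blocks of $m$ coordinates each. Let $V$ be a random matrix with $k$ columns. Its $l$-th column has independent uniform entries $\pm1/\sqrt m$ on block $l$, and is zero elsewhere.

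A sample is a pair $(z,\omega)$, where the side variable $\omega$ has the same law under both hypotheses.

- Under $\mathbb Q$, $z$ is standard Gaussian and independent of $\omega$.
- Under $\mathbb P$, the matrix $V$ is drawn once. Given $V$ and $\omega$, we have $V^\top z\sim\nu_\omega$, and the component of $z$ orthogonal to $V$ is an independent standard Gaussian.

Assume that all moments are finite, and put $\Lambda_j=\mathbb E_\omega\sum_{|\alpha|=j}\hat\nu_\omega(\alpha)^2$.

**Lemma C.1.** *For $n$ samples,*
$$\operatorname{Adv}_D^2(\mathbb P,\mathbb Q)\le\exp\Big(n\sum_{j=1}^D\Lambda_j(D/m)^{j/2}\Big)-1.$$

*Proof.* Define
$$L_V=\sum_{1\le|\alpha_1|+\dots+|\alpha_n|\le D}\ \prod_{i=1}^n\hat\nu_{\omega_i}(\alpha_i)\,h_{\alpha_i}(V^\top z_i).$$
For every $f$ of degree at most $D$, we have $\mathbb E_{\mathbb P}[f\mid V]-\mathbb E_{\mathbb Q}f=\mathbb E_{\mathbb Q}[fL_V]$. To see this, condition on the $\omega_i$ and expand $f$ in Hermite polynomials, in an orthonormal basis that extends the columns of $V$.

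Also $\mathbb E_{\mathbb Q}L_V=0$. So Cauchy–Schwarz gives
$$\operatorname{Adv}_D^2\le\mathbb E_{V,V'}\mathbb E_{\mathbb Q}[L_VL_{V'}],$$
where $V'$ is an independent copy of $V$.

Let $\rho_l$ be the inner product of the $l$-th columns of $V$ and $V'$. Since the blocks are disjoint,
$$\mathbb E_{\mathbb Q}[h_\alpha(V^\top z)h_{\alpha'}(V'^\top z)]=\mathbf 1\{\alpha=\alpha'\}\prod_l\rho_l^{\alpha(l)}.$$
The $\rho_l$ are independent averages of $m$ random signs. Thus $0\le\mathbb E\rho_l^J\le(D/m)^{J/2}$ for $J\le D$. Summing over $\alpha_1,\dots,\alpha_n$ gives
$$\operatorname{Adv}_D^2\le\Big(1+\sum_{j=1}^D\Lambda_j(D/m)^{j/2}\Big)^n-1.\qquad∎$$

### C.2 Proof of Theorem 5.1

**The clean law.** Let $m=\lfloor d_0/r\rfloor\ge d_0/(2r)$. Draw block sign vectors $v_1,\dots,v_r\in\mathbb R^p$ and $u_1,\dots,u_r\in\mathbb R^q$ as above. There is no side variable. Set
$$\Sigma=I-a\sum_jv_jv_j^\top,\qquad N=I-b\sum_ju_ju_j^\top,\qquad W=\sqrt{\tfrac R{1-a}}\sum_ju_jv_j^\top.$$
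Then (2) holds, and $W\Sigma^{1/2}=\sqrt R\sum_ju_jv_j^\top$. The pairs $(\langle v_j,x\rangle,\langle u_j,y\rangle)$ are i.i.d. $\mathcal N(0,I_2+M_0)$, where
$$M_0=\begin{pmatrix}-a&\sqrt{R(1-a)}\\ \sqrt{R(1-a)}&R-b\end{pmatrix}.$$
All other directions are independent standard Gaussians.

The definition of $R$ gives $(a+t)(b+t-R)=R(1-a)$. So $tI-M_0$ has determinant zero and a positive first entry. Hence $-I\preceq M_0\preceq tI$, and in particular $\|M_0\|\le1$.

**The outliers.** Let $\eta=t-\epsilon$ and
$$M_1=\frac{\eta I-(1-\epsilon)M_0}\epsilon.$$
Then $I+M_1\succeq tI$ and $\|M_1\|\le2/\epsilon$. In an outlier, the $r$ pairs are i.i.d. $\mathcal N(0,I_2+M_1)$, and all other directions are standard Gaussian. The mixture $\nu$ on $\mathbb R^{2r}$ is symmetric and has covariance $(1+\eta)I$.

**The advantage.** The odd $\Lambda_j$ vanish, and $\Lambda_2=r\eta^2$. By Lemma D.2(i) and the triangle inequality,
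$$\Lambda_{2l}\le(2r)^l\big(1+\epsilon(2/\epsilon)^l\big)^2\le4\epsilon^2(8r/\epsilon^2)^l.$$
Put $\psi=16r^2D/(\epsilon^2d_0)$. The assumed range of $n$ forces $\epsilon^2d_0\ge r^4D^3$, so $\psi\le1/2$. Therefore
$$n\sum_{j=1}^D\Lambda_j(D/m)^{j/2}\le\frac{2nr^2\eta^2D}{d_0}+8n\epsilon^2\psi^2\le\frac2D+\frac{2048}D.$$
Lemma C.1 completes the proof. ∎

### C.3 Proof of Theorem 5.2

**The clean law.** Draw $v$ uniformly from $\{\pm1/\sqrt p\}^p$. Set
$$\Sigma=I-(1-1/\kappa)vv^\top,\qquad W=\varrho\sqrt\kappa\,v^\top,\qquad\sigma^2=1-\varrho^2.$$
Then $y$ has the standard normal density $\phi$. Given $y$, the coordinate $\langle v,x\rangle$ is $\mathcal N(\mu,s^2)$, where
$$\mu=\varrho y/\sqrt\kappa,\qquad s^2=(1-\varrho^2)/\kappa\le1/2.$$

**The outliers.** Put $Y=1+y^2$. An outlier's label has density $\phi(y)Y/2$. Given $y$, the odds that a sample is an outlier are
$$\theta=\frac{\epsilon Y}{2(1-\epsilon)}\in[\epsilon Y/2,\ \epsilon Y].$$
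The assumption $\varrho^2\le\kappa\epsilon/8$ gives $\mu^2\le\theta/4$.

We want the conditional mixture $\nu_y$ of $\langle v,x\rangle$ to match the first three moments of $\mathcal N(0,1)$. For this, the outlier component must have moments
$$m_1=-\frac\mu\theta,\qquad m_2=1+\frac{1-s^2-\mu^2}\theta,\qquad m_3=m_1(\mu^2+3s^2).$$
Let $g=m_2-m_1^2-\frac14$. Since $m_1^2\le1/(4\theta)$, we have
$$\frac12+\frac1{4\theta}\le g\le\frac3\epsilon,\qquad m_1^2\le g.$$
The required third central moment is $m_c=m_3-3m_1(g+\frac14)-m_1^3$. It satisfies $|m_c|/g\le\sqrt g\,(8.5+2\mu^2)$.

Let $t_-<0<t_+$ be the roots of $t^2-(m_c/g)t-g$. The mean-zero law on $\{t_-,t_+\}$ has variance $g$ and third moment $m_c$. In an outlier, let $\langle v,x\rangle$ be the sum of $m_1$, a draw from this law, and an independent $\mathcal N(0,1/4)$ variable. Let the other directions be standard Gaussian.

This law has the moments $m_1,m_2,m_3$. It is a mixture of two Gaussians of variance $1/4$, whose centers have absolute value at most
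$$|m_1|+|m_c|/g+\sqrt g\le20Y/\sqrt\epsilon.$$

**The advantage.** Apply Lemma C.1 with $z=x$, $\omega=y$, $k=1$ and $m=p$. Under $\mathbb Q$, the label has the mixture marginal. Its density is symmetric and at most $Y\phi(y)$.

By construction, $\Lambda_1=\Lambda_2=\Lambda_3=0$. For $4\le j\le D$, Lemma D.2(ii) gives
$$|\hat\nu_y(j)|\le(4Y)^j+\epsilon Y(42Y/\sqrt\epsilon)^j\le\epsilon Y^{j+1}(46/\sqrt\epsilon)^j.$$
A standard Gaussian $G$ satisfies $\mathbb E(1+G^2)^k\le(2k)^k$. Since $2j+3\le3j$, we obtain
$$\Lambda_j\le\epsilon^2(CD^3/\epsilon)^j.$$

Put $\psi=CD^{7/2}/(\epsilon\sqrt p)$. The assumed range of $n$ forces $\epsilon^2p\ge D^{15}$, so $\psi\le1/2$. Hence
$$n\sum_{j=1}^D\Lambda_j(D/p)^{j/2}\le2n\epsilon^2\psi^4=O\Big(\frac{nD^{14}}{\epsilon^2p^2}\Big)=O(1/D).\qquad∎$$

### C.4 Proof of Corollary 5.3

In all cases $\epsilon n\to\infty$. So a Huber sample has at most $2\epsilon n$ outliers with probability $1-o(1)$. We use two reductions.

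**Reduction I (from Theorem 5.1).** The null is an instance of the model with $W=0$ and $\Sigma=I$. Suppose that an estimator has error below $\sqrt R/2$. Under the null, $\|\widehat W\|<\sqrt R/2$. Under the planted law,
$$\|\widehat W\|\ge\|\widehat W\Sigma^{1/2}\|>\sqrt R/2.$$
Thresholding $\|\widehat W\|$ therefore gives a test. The same argument works in Frobenius norm with threshold $\sqrt{rR}/2$. If $a$ or $b$ exceeds $1/2$, we use the instance with that parameter set to $1/2$, which costs a constant factor.

**Reduction II (from Theorem 5.2, when $\varrho\ge20\epsilon$).** Take $2n$ samples. Append $q-1$ independent $\mathcal N(0,\sigma^2)$ responses, and run the estimator on the first $n$ samples. Let $\hat w$ be the first row of its output. On the remaining samples, compute the average of $\operatorname{sgn}(y)\operatorname{sgn}\langle\hat w,x\rangle$.

Under the null, this statistic has mean zero whatever $\hat w$ is.

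Under the planted law, suppose that the error is at most $\varrho/2$. Then $\Sigma^{1/2}\hat w$ is within $30^\circ$ of $\Sigma^{1/2}v$. So $\langle\hat w,x\rangle$ and $y$ have correlation at least $\varrho/2$ on clean data. The mean of the statistic is then at least
$$\frac2\pi\arcsin\frac\varrho2-2\epsilon\ge\frac\varrho5.$$
Since $n\varrho^2\to\infty$, thresholding at $\varrho/10$ gives a test.

We now prove the five items.

*Item 1.* Reduction I with $r=1$ covers the error $c\sigma\sqrt{(a+\delta_0)(b+\delta_0)}/D$. If $\kappa\le2$, this is of order $\mathcal R/D$. If $\kappa>2$, Reduction II with $\varrho^2=\kappa\epsilon/8$ also covers the error $c\sigma\sqrt{\kappa\epsilon}$. One of the two suffices, because
$$\mathcal R^2/\sigma^2\le(a+\delta_0)(b+\delta_0)+3\kappa\epsilon.$$

*Item 2.* Every $\varrho<1$ is now allowed. Use Reduction II with $\varrho/\sqrt{1-\varrho^2}=2M$.

*Item 3.* Use Reduction I in Frobenius norm.

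*Item 4.* Take the instance of Reduction I with $r=1$ and parameters $\max(a,\sqrt\epsilon)$ and $\max(b,\sqrt\epsilon)$. Let $\chi,\chi'$ be independent variables that equal $\pm\epsilon^{-1/4}$ with probability $\epsilon/2$ each, and $0$ otherwise.

If $a<\sqrt\epsilon$, replace $x$ by $x+\chi v_1$. If $b<\sqrt\epsilon$, replace $\xi$ by $\xi+\chi'u_1$. Define $y$ by (1). Each modified vector has identity covariance, so (2) holds with the original $a$ and $b$. Since $\mathbb E\chi^4=1$, Minkowski's inequality gives the fourth-moment condition with $K=\sqrt2(3^{1/4}+1)<4$.

A sample from this model can be coupled to equal a planted sample with probability at least $1-3\epsilon$. With probability $1-o(1)$, the planted data are thus a $4\epsilon$-corruption of an instance of Model 1.3. Its signal $\|W\Sigma^{1/2}\|$ is at least $\sqrt R$, so Reduction I applies.

*Item 5.* The first claim follows from Reduction I. If $d=p$, the second follows from Reduction II with $\kappa=2$ and $\varrho^2=\epsilon/4$.

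If $d=q$, take that same instance in dimension $q$ and exchange the roles of the two variables. The scalar becomes the first covariate, padded with independent standard Gaussians, and the vector becomes the response. The clean model has $\Sigma=I$ and $N=I-\frac{1+\varrho^2}2vv^\top$. The only nonzero column of $W$ is the first, which equals $\varrho v/\sqrt2$.

An error of at most $\varrho/(2\sqrt2)$ puts the first column $\hat w$ of the estimate within $30^\circ$ of $v$. Then $\langle\hat w,y\rangle$ has correlation at least $\varrho/2$ with the first covariate. The sign test of Reduction II applies. ∎

## D Necessary lemmas

**Lemma D.1 (Standard concentration bounds).**

(i) *([Ver12, Corollary 5.35].) With probability at least $1-2e^{-t^2/2}$, all singular values of an $m\times k$ standard Gaussian matrix lie in $[\sqrt m-\sqrt k-t,\ \sqrt m+\sqrt k+t]$.*

(ii) *(Matrix Bernstein [Tro12].) Let $X_i$ be i.i.d. centered symmetric $k\times k$ matrices with $\|X_i\|\le L$ and $\|\mathbb EX_i^2\|\le s^2$. Put $\ell=\log(2k/\beta)$. With probability at least $1-\beta$,*
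$$\Big\|\frac1n\sum_{i=1}^nX_i\Big\|\le C\big(s\sqrt{\ell/n}+L\ell/n\big).$$

(iii) *(Relative VC inequality [BBL05, Theorem 5.1].) Fix a class of sets of VC dimension $k$. With probability at least $1-\beta$, every set $A$ in the class has empirical frequency at least*
$$P(A)-C\sqrt{P(A)\,\big(k\log(2n)+\log(1/\beta)\big)/n}.$$

**Lemma D.2 (Hermite coefficients of Gaussians).**

(i) *If $\nu=\mathcal N(0,I_k+M)$, then $\sum_{|\alpha|=2l}\hat\nu(\alpha)^2\le(k\|M\|^2)^l$.*

(ii) *If $\nu=\mathcal N(t,s^2)$ with $s\le1$, then $|\hat\nu(j)|\le(2+2|t|)^j$.*

*Proof.* For $\nu=\mathcal N(t,s^2)$, the Hermite generating function gives
$$\sum_{j\ge0}\hat\nu(j)\frac{\lambda^j}{\sqrt{j!}}=\exp\Big(\lambda t+\frac{(s^2-1)\lambda^2}2\Big).$$

(i) The sum is the squared norm of the functional $f\mapsto\mathbb E_\nu f$ on the Hermite space of degree $2l$. It is therefore rotation invariant, and we may take $M$ diagonal. In one dimension with variance $1+\mu$, the odd coefficients vanish, and
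$$\hat\nu(2l)^2=\binom{2l}l4^{-l}\mu^{2l}\le\mu^{2l}.$$
So the sum has at most $k^l$ nonzero terms, each at most $\|M\|^{2l}$.

(ii) For a standard Gaussian $G$, the generating function shows that
$$\sqrt{j!}\,\hat\nu(j)=\mathbb E\big(t+\mathrm i\sqrt{1-s^2}\,G\big)^j.$$
The right side has modulus at most $(|t|+\sqrt j)^j$. The claim follows from $j!\ge(j/e)^j$. ∎
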